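\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\cube}{\{-1,1\}^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Dimension-free bounds for discrete Riesz transforms, $p\ge 2$,\\ via convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note contains a short proof of the inequality
\[
\big\|\vec R f\big\|_{L^p(\Omega;\ell^2)}\le 5(p-1)\,\|f\|_{L^p(\Omega)},
\qquad 2\le p<\infty,
\]
for the Riesz vector of a real-valued function on $\Omega=\cube$ or $\Omega=\Z^n$.
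The argument uses only calculus and convexity on a finite set, followed by a Riemann sum in the case of $\Z^n$.
Its main step inserts the square of the Poisson extension of $f$ into a maximum of convex functions.
This replaces the Nazarov--Treil function and the two-point inequality in the proof of Domelevo--Ivanisvili--Petermichl--Volberg.
It also avoids the stochastic calculus in the proof of D'Emilio, which gives a smaller constant.
\end{abstract}

\tableofcontents

\section{Introduction and main results}

Lust-Piquard discovered that for $2\le p<\infty$ the $L^p$ norm of the discrete Riesz vector is bounded independently of the dimension, first on the Hamming cube \cite{LP98} and then on products of abelian groups \cite{LP04}.
Her proofs, and the general theory of Junge--Mei--Parcet \cite{JMP18}, pass through noncommutative $L^p$ spaces.
For the dependence on $p$ in that approach, see Ben Efraim--Lust-Piquard \cite{BELP08} and Naor \cite{Na16}.

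Two commutative proofs with a constant linear in $p$ appeared in 2026.
Domelevo, Ivanisvili, Petermichl and Volberg \cite{DIPV26} follow the method of Nazarov--Treil \cite{NT96} and Dragi\v cevi\'c--Volberg \cite{DV06}.
They bound the Hessian of a piecewise defined Bellman function from below, mollify the function, and control averages of the Hessian along edges by a two-point inequality.
D'Emilio \cite{DE26} represents the Riesz vector by a stochastic integral and proves sharp inequalities for predictably subordinate martingales.
He uses It\^o's formula with jumps, together with Hessian and jump estimates for Burkholder's function or, for his best bound, for a parabolic cylinder function.

The aim here is a proof that needs none of these tools. It rests on the following observation.
Let $u$ be the Poisson extension of $f$. Even on a graph, the Laplacian of $u^2$ is an exact sum of squares of derivatives of $u$.
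Suppose that $u^2$ is inserted into a convex function $B$.
Then $|\nabla u|^2$ appears multiplied by a \emph{first} derivative of $B$, taken at a single vertex, and the errors in the discrete chain rule have a favorable sign.
So it suffices to find a convex function of the right size with one large partial derivative. We take
\[
B(z,y)=\sup_{s>0}\big(s|z|+s^{p-2}y-s^p\big),\qquad z\in\R^m,\quad y\ge0 .
\]
This function is convex by its definition, Young's inequality gives its size, and the equation for the optimal $s$ bounds $\partial_yB$ from below. None of its second derivatives has to be computed.

Several ingredients come from earlier work.
The reduction to a bilinear imbedding, and the two weights that split it, are those of \cite{DV06,DIPV26}.
Lemma~\ref{lem:g} is the classical Littlewood--Paley computation for exponents below two, see Stein \cite{St70}.
The use of the Laplacian of $u^2$ in the presence of jumps goes back to Meyer \cite{Me76}, and D'Emilio \cite[Section~5.3]{DE26} already takes a square as a coordinate in order to reduce a jump estimate to concavity.
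Legendre-type transforms of Bellman functions were used on the cube by Ivanisvili--Nazarov--Volberg \cite{INV18}, and dual Bellman functions were applied to Euclidean Riesz transforms by Ba\~nuelos--Os\c ekowski \cite{BO26}.
The expression under our supremum was suggested by the proofs of Doob's maximal inequality and of the conditional square function inequality, see Garsia \cite{Ga73}.
What this note adds is the function $B$ and the resulting proof of the weighted estimate in Lemma~\ref{lem:f}.
No result of the papers just cited is assumed in the proofs.

\subsection{The Riesz vector on the Hamming cube}

Give $\cube$ the uniform measure, and write $x^{(j)}$ for $x$ with the sign of $x_j$ reversed. Put
\[
D_jf(x)\coloneqq\frac{f(x)-f(x^{(j)})}{2},\qquad
\Delta\coloneqq\sum_{j=1}^nD_j,\qquad
\vec R\coloneqq(D_1,\dots,D_n)\,\Delta^{-1/2},
\]
where $\Delta^{-1/2}$ is taken to be zero on constants.

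\subsection{The Riesz vector on \texorpdfstring{$\Z^n$}{Zn}}

Give $\Z^n$ the counting measure, and let $\partial_jf(x)=f(x+e_j)-f(x)$ and $\partial_j^*f(x)=f(x-e_j)-f(x)$. Here the Riesz vector has $2n$ components:
\[
\Delta\coloneqq\sum_{j=1}^n\partial_j^*\partial_j,\qquad
\vec R\coloneqq(\partial_1,\partial_1^*,\dots,\partial_n,\partial_n^*)\,\Delta^{-1/2}.
\]
Equivalently, $\vec R$ is the Fourier multiplier whose symbol on $\T^n=(\R/2\pi\Z)^n$ is
\begin{equation}\label{eq:symbol}
M(\theta)=\frac{\big(e^{i\theta_j}-1,\ e^{-i\theta_j}-1\big)_{j=1}^n}{\big(\sum_{j=1}^n|e^{i\theta_j}-1|^2\big)^{1/2}}\quad(\theta\neq0),\qquad M(0)=0 .
\end{equation}
It is defined first on finitely supported functions, and the estimate below extends it to $L^p(\Z^n)$ by density.

\subsection{Main theorem and the range of \texorpdfstring{$p$}{p}}

The following is \cite[Theorem~1.1]{DIPV26}, with the universal constant equal to $5$.

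\begin{theorem}[Dimension-free bound for $p\ge2$]\label{thm:main}
Let $2\le p<\infty$ and $n\ge1$, and let $\Omega$ be $\cube$ or $\Z^n$. Every real-valued $f\in L^p(\Omega)$ satisfies
\[
\big\|\vec Rf\big\|_{L^p(\Omega;\ell^2)}\le5(p-1)\,\|f\|_{L^p(\Omega)}.
\]
\end{theorem}

Remark~\ref{rem:lca} carries the same bound over to locally compact abelian groups.

\begin{remark}[The constant]
The proof in \cite{DIPV26} gives $1024(p-1)$.
The constants of \cite[Theorem~C]{DE26} are smaller than ours: as $p\to\infty$ they are asymptotic to $\sqrt{8/\pi}\,(p-1)$ on the cube, and to $\sqrt2$ times this on $\Z^n$.
Linear growth in $p$ cannot be improved, see \cite[Theorem~1.2 and Remark~1.3]{DIPV26}.
\end{remark}

\begin{remark}[The range $1<p<2$]
In this range no dimension-free bound exists. Lamberton's counterexample is presented in \cite{LP98}, and its version for $\Z^n$ in \cite{LP04}.
\end{remark}

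\section{Preliminary results}

\subsection{Finite groups and Poisson extensions}\label{sec:finite}

Until Section~\ref{sec:proof}, $\Omega$ is a finite abelian group with counting measure, and $\sum_\Omega$ denotes summation over $x\in\Omega$.
Fix steps $a_1,\dots,a_m\in\Omega$ such that the list $-a_1,\dots,-a_m$ is a rearrangement of $a_1,\dots,a_m$. Define
\[
\nabla_jf(x)\coloneqq f(x+a_j)-f(x),\qquad
\nabla\coloneqq(\nabla_1,\dots,\nabla_m),\qquad
L\coloneqq-\sum_{j=1}^m\nabla_j=\frac12\sum_{j=1}^m\nabla_j^*\nabla_j .
\]
The operator $L$ is symmetric and nonnegative, it commutes with each $\nabla_j$, and $\nabla$ vanishes on its kernel.
With $L^{-1/2}=0$ on that kernel, put
\[
\mathcal R\coloneqq\nabla L^{-1/2},\qquad P_t\coloneqq e^{-t\sqrt L},\qquad \Lambda\coloneqq\partial_t^2-L .
\]
The operators $L$, $P_t$ and $\Lambda$ act on vector-valued functions componentwise.

Given $f:\Omega\to\R$ and $g:\Omega\to\R^m$, we always write
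\[
u(x,t)\coloneqq P_tf(x),\qquad v(x,t)\coloneqq P_tg(x),\qquad |\nabla_{x,t}u|^2\coloneqq|\nabla u|^2+(\partial_tu)^2 .
\]
As functions of $t$, both $u$ and $v$ are finite combinations of exponentials $e^{-\lambda t}$ with $\lambda\ge0$. In particular they are smooth and bounded for $t\ge0$. They satisfy $\Lambda u=0$ and $\Lambda v=0$.
Since $\nabla_j(u^2)=2u\nabla_ju+(\nabla_ju)^2$, it follows that
\begin{equation}\label{eq:square}
\Lambda(u^2)=2u\,\Lambda u+|\nabla u|^2+2(\partial_tu)^2\ge|\nabla_{x,t}u|^2 .
\end{equation}

\subsection{Weak representation of the Riesz vector}

\begin{lemma}[Weak representation]\label{lem:weak}
For all $f:\Omega\to\R$ and $g:\Omega\to\R^m$,
\[
\sum_\Omega\mathcal Rf\cdot g=-4\int_0^\infty\sum_\Omega\nabla u\cdot\partial_tv\;t\,dt .
\]
\end{lemma}

\begin{proof}
By linearity we may assume that $Lf=\lambda^2f$ with $\lambda\ge0$. If $\lambda=0$, both sides vanish.
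If $\lambda>0$, each $\nabla_jf$ lies in the same eigenspace as $f$. The symmetry of $P_t$ then gives
\[
\sum_\Omega\nabla u\cdot\partial_tv=-\lambda e^{-2\lambda t}\sum_\Omega\nabla f\cdot g ,
\]
and it remains to note that $4\int_0^\infty\lambda e^{-2\lambda t}\,t\,dt=1/\lambda$.
\end{proof}

\subsection{Integration by parts for convex functions}

For a function $\Phi$ of real variables, $\Phi'$ denotes the gradient and $\Phi''$ the Hessian.

\begin{lemma}[Green inequality]\label{lem:green}
Let $\Phi\ge0$ be a convex $C^2$ function on a closed convex set $K\subset\R^d$.
Let $w:\Omega\times[0,\infty)\to K$ be bounded and smooth in $t$, with $\Phi'(w)\cdot\Lambda w\ge0$. Then
\[
\int_0^\infty\sum_\Omega\Big(\Phi'(w)\cdot\Lambda w+\big\langle\Phi''(w)\partial_tw,\partial_tw\big\rangle\Big)\,t\,dt\le\sum_\Omega\Phi(w(x,0)).
\]
\end{lemma}

\begin{proof}
Let $E(t)\ge0$ be the sum under the integral, and let $\varphi(t)=\sum_\Omega\Phi(w(x,t))$. The chain rule gives
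\[
\varphi''=E+\sum_\Omega\Phi'(w)\cdot Lw .
\]
The last sum is nonnegative. Indeed, for fixed $t$ and $j$, convexity gives
\[
\Phi'(w(x))\cdot\big(w(x)-w(x+a_j)\big)\ge\Phi(w(x))-\Phi(w(x+a_j)),
\]
and the right side sums to zero over $x$. Thus $\varphi''\ge E\ge0$.
A bounded convex function on $[0,\infty)$ is nonincreasing, so for every $T>0$
\[
\int_0^TE(t)\,t\,dt\le\int_0^T\varphi''(t)\,t\,dt=T\varphi'(T)-\varphi(T)+\varphi(0)\le\varphi(0).\qedhere
\]
\end{proof}

\section{The convex function}

Let $2\le p<\infty$ and $q=p/(p-1)$, so that $2-q=\frac{p-2}{p-1}\in[0,1)$.
For $\eps>0$, the function $|z|_\eps\coloneqq(|z|^2+\eps^2)^{1/2}$ is smooth, positive and convex on $\R^m$. We use it in place of $|z|$ and define
\[
B(z,y)\coloneqq\sup_{s>0}\big(s|z|_\eps+s^{p-2}y-s^p\big),\qquad z\in\R^m,\quad y\ge0 .
\]

\begin{proposition}\label{prop:B}
The function $B$ is convex and smooth on $\R^m\times[0,\infty)$, and
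\[
0\le B(z,y)\le\frac1q|z|_\eps^q+\frac2p\,y^{p/2},\qquad\qquad
\partial_yB(z,y)\ge\frac1p|z|_\eps^{2-q}.
\]
\end{proposition}

\begin{proof}
A supremum of convex functions is convex, and small values of $s$ show that $B\ge0$. The upper bound follows from Young's inequalities
\[
s|z|_\eps\le\frac1p\,s^p+\frac1q|z|_\eps^q,\qquad
s^{p-2}y\le\frac{p-2}p\,s^p+\frac2p\,y^{p/2}.
\]
The derivative in $s$ of the expression defining $B$ is $s^{p-1}h(s)$, where
\[
h(s)=|z|_\eps\,s^{1-p}+(p-2)\,y\,s^{-2}-p .
\]
We have $h'<0$, $h(0+)=+\infty$ and $h(\infty)=-p$. Hence the supremum is attained at the unique zero $\sigma=\sigma(z,y)$ of $h$.
By the implicit function theorem $\sigma$ is smooth, up to and including $y=0$, and so is $B$.
The equation $h(\sigma)=0$ implies $\sigma^{p-1}\ge|z|_\eps/p$. As the derivative in $s$ vanishes at $\sigma$, we get
\[
\partial_yB=\sigma^{p-2}\ge\big(|z|_\eps/p\big)^{2-q}\ge\frac1p|z|_\eps^{2-q}.\qedhere
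\]
\end{proof}

\section{Weighted and bilinear estimates}

\subsection{Two weighted estimates}

We apply Lemma~\ref{lem:green} twice. In the first application we keep only its first-order term, and in the second only its second-order term.

\begin{lemma}[Estimate for $f$]\label{lem:f}
For $2\le p<\infty$ and $\eps>0$,
\[
\int_0^\infty\sum_\Omega|v|_\eps^{2-q}\,|\nabla_{x,t}u|^2\,t\,dt\le(p-1)\sum_\Omega|g|_\eps^q+2\sum_\Omega|f|^p .
\]
\end{lemma}

\begin{proof}
Take $\Phi=pB$ and $w=(v,u^2)$. Since $\Lambda v=0$, Proposition~\ref{prop:B} and \eqref{eq:square} give
\[
\Phi'(w)\cdot\Lambda w=p\,\partial_yB(v,u^2)\,\Lambda(u^2)\ge|v|_\eps^{2-q}\,|\nabla_{x,t}u|^2 .
\]
By Lemma~\ref{lem:green} the integral is at most $\sum_\Omega pB(g,f^2)$, and $pB(g,f^2)\le(p-1)|g|_\eps^q+2|f|^p$.
\end{proof}

\begin{lemma}[Estimate for $g$]\label{lem:g}
For $2\le p<\infty$ and $\eps>0$,
\[
\int_0^\infty\sum_\Omega|v|_\eps^{q-2}\,|\partial_tv|^2\,t\,dt\le\frac{(p-1)^2}p\sum_\Omega|g|_\eps^q .
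\]
\end{lemma}

\begin{proof}
Take $\Phi(z)=|z|_\eps^q$ and $w=v$. For $\xi\in\R^m$,
\[
\langle\Phi''(z)\xi,\xi\rangle=q|z|_\eps^{q-2}\Big(|\xi|^2-(2-q)\frac{(z\cdot\xi)^2}{|z|_\eps^2}\Big)\ge q(q-1)|z|_\eps^{q-2}|\xi|^2 .
\]
Since $\Lambda v=0$ and $q(q-1)=p/(p-1)^2$, Lemma~\ref{lem:green} gives the claim.
\end{proof}

\subsection{Bilinear imbedding}

\begin{theorem}\label{thm:bilinear}
Let $\Omega$ be a finite abelian group with steps as in Section~\ref{sec:finite}, and let $2\le p<\infty$. For all $f:\Omega\to\R$ and $g:\Omega\to\R^m$,
\begin{equation}\label{eq:bilinear}
\Big|\sum_\Omega\mathcal Rf\cdot g\Big|\le4\int_0^\infty\sum_\Omega|\nabla_{x,t}u|\,|\partial_tv|\,t\,dt\le5(p-1)\,\|f\|_p\,\|g\|_q .
\end{equation}
\end{theorem}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:weak}. For the second, normalize $\|f\|_p=\|g\|_q=1$.
By the Cauchy--Schwarz inequality, the square of the integral is at most the product of the integrals in Lemmas~\ref{lem:f} and~\ref{lem:g}.
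As $\eps\to0$, the product of their bounds tends to $(p+1)(p-1)^2/p\le\frac32(p-1)^2$. Finally, $4\sqrt{3/2}<5$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\emph{The Hamming cube.}
Identify $\cube$ with $(\Z/2\Z)^n$ and take the steps $e_1,\dots,e_n$, each of which is its own inverse.
Then $\nabla_j=-2D_j$ and $L=2\Delta$, so $\vec R=-\mathcal R/\sqrt2$.
The theorem follows from \eqref{eq:bilinear} by duality, even with $5/\sqrt2$ in place of $5$. Normalizing the measure multiplies both sides by the same factor.

\medskip
\noindent\emph{The lattice.}
Let $f:\Z^n\to\R$ and $g:\Z^n\to\R^{2n}$ be finitely supported, and write $\hat f(\theta)=\sum_xf(x)e^{-ix\cdot\theta}$.
For large $N$ we may regard $f$ and $g$ as functions on $(\Z/N\Z)^n$ without changing their norms.
On this group take the steps $e_1,-e_1,\dots,e_n,-e_n$. Then $\mathcal R$ has the symbol \eqref{eq:symbol}, and by Parseval's identity \eqref{eq:bilinear} gives
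\[
\Big|N^{-n}\sum_{\theta\in\frac{2\pi}N\{0,\dots,N-1\}^n}\hat f(\theta)\,M(\theta)\cdot\overline{\hat g(\theta)}\Big|\le5(p-1)\,\|f\|_p\,\|g\|_q .
\]
This is a Riemann sum of a bounded function on $\T^n$ that is continuous away from $0$.
As $N\to\infty$ it tends to the mean of that function, which is $\sum_{\Z^n}\vec Rf\cdot g$. Duality and density finish the proof. \qed

\begin{remark}[Locally compact abelian groups]\label{rem:lca}
Let $\Omega$ be such a group, with Haar measure, and let $b_1,\dots,b_n\in\Omega$. Define $\vec R$ as on $\Z^n$, with $b_j$ in place of $e_j$.
Its symbol at a character $\chi$ is $M(\theta_\chi)$, where $\chi(b_j)=e^{i(\theta_\chi)_j}$.
Calder\'on's transference argument \cite{Ca68} gives the bound $5(p-1)$ for real-valued $f$ and $2\le p<\infty$, as follows.

Take $f$ and $g$ continuous with compact support. For each $x\in\Omega$, apply Theorem~\ref{thm:main}, in its dual form, to the functions $k\mapsto f(x+\sum_jk_jb_j)$ and $k\mapsto g(x+\sum_jk_jb_j)$ on $\{1,\dots,N\}^n$, extended by zero to $\Z^n$.
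Integrating in $x$, using H\"older's inequality and dividing by $N^n$, we obtain
\[
\Big|\int_{\widehat\Omega}\hat f(\chi)\,M_N(\theta_\chi)\cdot\overline{\hat g(\chi)}\,d\chi\Big|\le5(p-1)\,\|f\|_p\,\|g\|_q ,
\]
where $M_N$ is the $N$-th Fej\'er mean of $M$. These means are uniformly bounded and converge to $M$ at every $\theta\ne0$.
They also converge to $M(0)=0$ at the origin, because $\operatorname{Im}M$ is odd and $\operatorname{Re}M$ is continuous.
Dominated convergence gives the claim.
\end{remark}

\end{document}
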